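# Balancing Costs and Decaying Profits on Trees and Minor-Free Networks in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

We consider a traveling salesman who collects, at each vertex he visits, a profit that is an arbitrary nonincreasing function of his arrival time. Hard deadlines are a special case. Distances form a symmetric integer metric and are written in binary. We give a randomized approximation scheme, running in time quasi-polynomial in the input length, for trees, Kalmanson metrics, graphs excluding a fixed minor, and metrics of fixed doubling dimension. For every efficient cost–profit point, it finds a tour that costs no more and collects at least a fraction $1-\epsilon$ of the profit. No deadline is relaxed. On arbitrary metrics, the same method collects a fraction $1-e^{-1/2}-\epsilon$, about $0.39$. Earlier schemes, even on trees, either allow the salesman to be late or take time exponential in the bit length of the distances. Our main step reduces the problem, in any metric, to choosing polylogarithmically many paths whose length bounds may be slightly exceeded.

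**Keywords:** traveling salesman problem with profits; deadlines; trees; planar graphs; Kalmanson conditions; approximation schemes

## 1. INTRODUCTION

This article concerns a bicriteria routing problem in which profits decay. A salesman leaves a root at time zero, visits some vertices of a network, and returns. The later he reaches a vertex, the less he earns there. He wants a short tour and a large total profit, and we look for tours that represent the whole trade-off between the two.

Coene et al. [9] study this trade-off for constant profits. They give a fully polynomial time approximation scheme (FPTAS) on trees and indicate an extension to Kalmanson matrices. Their motivation is the balance between the number of customers and the speed of service. With constant profits, however, no customer cares when he is served. The approach in [9] depends on this fact: a depth-first tour, or a master tour, fixes the order of the visits once and for all. When profits decay, a good tour may have to enter the same branch of a tree many times.

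Decaying profits include several well-known models. Linear decay gives the profit-based latency problem, which Coene and Spieksma [10] solve on the line. Exponential decay gives the discounted-reward problem of Blum et al. [3]. A profit that drops to zero at a given time gives the *deadline TSP*, which is the core of the general problem.

Let $n$ be the number of vertices and $d_{\max}$ the largest distance. For the deadline TSP on arbitrary metrics, Bansal et al. [1] give an $O(\log n)$-approximation, and the polynomial time ratios known to us all grow with $n$; see also [21]. Friggstad and Swamy [14] obtain the ratio $7.63+\epsilon$ in time $n^{O(\log (nd_{\max}))}$. On trees, Farbstein and Levin [13] give an approximation scheme that may exceed each deadline by a factor $1+\epsilon$. Ren and Salavatipour [17] respect the deadlines, for bounded treewidth and bounded doubling dimension, in time $n^{(\log d_{\max}/\epsilon)^{O(1)}}$. For planar and minor-free graphs, Le [15] has recently obtained polynomial time schemes for quota problems without deadlines. We know of no scheme with exact deadlines for these graphs.

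The running times in [14] and [17] are exponential when distances have polynomially many bits. As noted in [17], rounding the distances is no remedy, because a tour for the rounded instance may be late in the original one. We remove this dependence. Let $N$ be the input length and let $\epsilon>0$ be fixed. Our algorithms are randomized, respect all deadlines and cost bounds, and run in time $N^{(\log n)^{O(1/\epsilon)}}$. We obtain:

- a reduction, valid in every symmetric metric, from the deadline TSP to a problem with polylogarithmically many paths and slightly relaxed length bounds;
- a $(1-\epsilon)$-approximation of the efficient set, for arbitrary nonincreasing profits, on graphs excluding a fixed minor (hence on trees and planar graphs), on Kalmanson metrics, and on metrics of fixed doubling dimension;
- a $(1-e^{-1/2}-\epsilon)$-approximation on arbitrary symmetric metrics, that is, a ratio below $2.55$ for small $\epsilon$.

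These results separate deadlines from general time windows, for which every constant ratio is NP-hard to achieve, even on ultrametrics [21].

The proof rests on two observations. First, after giving up a small part of the profit, every initial part of the route consists of $O(\log n)$ nearly shortest paths, where "nearly" is measured against the time that the route has to spare. The number of paths does not depend on $d_{\max}$. Second, such a route can enter a cluster of vertices often only when it has much spare time. From that moment on, it can take over all customers of the cluster whose deadlines have not passed. A deadline threshold thus splits the cluster into a part that needs exact timing but is rarely entered, and a part in which lengths may be approximated.

Several ingredients come from earlier work. The excess of a path is due to [3], and its version with several pieces to Chen and Har-Peled [6]. Dropping customers to gain time is used in [3, 6, 14, 17]. Bartal et al. [2] treat sparse and dense parts of a tour separately, and Sitters [19] repeats early parts of a tour at a much larger time scale. Our clusters come from Mendel and Naor [16].

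Section 2 defines the problems. Section 3 solves the auxiliary path problem, and Section 4, the main part of the article, reduces the deadline TSP to it. Section 5 derives the results on the efficient set, Section 6 treats Kalmanson metrics, and Section 7 concludes.

## 2. PROBLEM DEFINITION

Let $d$ be a symmetric metric with integer values on a set $V$ of $n$ vertices, with root $0$. When we speak of a graph, the graph is given and $d$ is its shortest path metric. Every vertex $v\ne0$ has a nonincreasing profit function $p_v:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$, which can be evaluated in time polynomial in $N$.

A *route* is a sequence $(v_0=0,v_1,\dots,v_q)$ of distinct vertices. It reaches $v_i$ at time $t_i=\sum_{j=1}^i d(v_{j-1},v_j)$. Its profit is $\sum_{i\ge1}p_{v_i}(t_i)$, and its cost is $t_q+d(v_q,0)$. Waiting and repeated visits never help, but we allow them in intermediate solutions.

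A set of routes is an *$\alpha$-cover* of the efficient set if, for every route with cost $\gamma$ and profit $\pi$, it contains a route with cost at most $\gamma$ and profit at least $\alpha\pi$. Notice that the cost is not approximated. We study three problems.

**DecayE.** Find an $\alpha$-cover, with $\alpha$ as large as possible.

**Deadline.** Customers are located at vertices other than the root, possibly several at one vertex, and each has an integer deadline. Find a route that reaches as many customers as possible by their deadlines.

**MultiPath.** We are given customers, a number $R>0$, and $m$ *requests* $(u_j,u'_j,L_j,X_j)$. Here $u_j,u'_j$ are vertices, $L_j\ge d(u_j,u'_j)$, and $X_j$ is a set of customers. All these vertices and customers lie within distance $R$ of each other. For each $j$, choose a walk from $u_j$ to $u'_j$ of length at most $L_j$. A customer is *covered* if, for some $j$, he belongs to $X_j$ and lies on the $j$th walk. Cover as many customers as possible.

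In the last two problems, $n$ denotes a common upper bound on the numbers of vertices and customers. A *relaxed $\alpha$-approximation* for MultiPath receives a tolerance $\eta\in(0,1)$. It always returns walks of lengths at most

$$(1+\eta)L_j+\eta R/n, \tag{1}$$

and the expected number of customers it covers is at least $\alpha$ times the optimum for the bounds $L_j$.

Throughout, $\epsilon=1/g$ for a fixed integer $g\ge2$. Constants in running times may depend on the excluded minor or on the doubling dimension.

## 3. PROBLEM MULTIPATH

MultiPath has no deadlines, and known tools apply to it. We start with arbitrary metrics, where we use a discrete form of the continuous greedy method of Calinescu et al. [4].

**Theorem 1.** *On arbitrary metrics, MultiPath has a polynomial time relaxed $(1-e^{-1/2}-O(\epsilon))$-approximation.*

**Proof.** Chekuri et al. [5] give a polynomial time $(2+\epsilon)$-approximation for finding a walk with given endpoints and bounded length that visits the most vertices. With the usual scaling of weights, it yields a walk for a single request that collects at least a fraction $\kappa=1/2-\epsilon$ of the best possible weight.

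Give every customer $x$ the weight $w_x=1$, and perform $g$ rounds. In each round, go through the requests. For request $j$, compute such a walk for the current weights on $X_j$, and multiply the weight of every customer it covers by $1-1/g$.

Let $\Phi_r=\sum_x(1-w_x)$ after round $r$. At that time, the customers covered by an optimal solution have total weight at least $\mathrm{OPT}-\Phi_r$. Since weights only decrease,

$$\Phi_r-\Phi_{r-1}\ge(\kappa/g)(\mathrm{OPT}-\Phi_r).$$

Hence $\Phi_g\ge(1-(1+\kappa/g)^{-g})\,\mathrm{OPT}$.

Finally, each request independently picks one of its $g$ walks at random. If $c_j$ walks of request $j$ cover $x$, then $x$ stays uncovered with probability $\prod_j(1-c_j/g)\le\prod_j(1-1/g)^{c_j}=w_x$. The expected number of covered customers is therefore at least $\Phi_g$. ∎

For the next theorem we use two embedding results. Let $\zeta>0$, and consider an $n$-point metric in which the ratio of the largest to the smallest distance is at most $\Lambda$. Suppose it is the metric of a graph excluding a fixed minor [11, Theorem 1.1], or has fixed doubling dimension [20]. Then one can sample in polynomial time a weighted graph $H$ containing its points, of treewidth $(\log(n\Lambda)/\zeta)^{O(1)}$, such that $d_H\ge d$ always and $\mathbb E\,d_H(u,v)\le(1+\zeta)d(u,v)$ for all $u,v$.

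**Theorem 2.** *On graphs excluding a fixed minor, and on metrics of fixed doubling dimension, MultiPath has a relaxed $(1-\epsilon)$-approximation with running time $N^{(m\log n/\eta)^{O(1)}}$.*

**Proof.** Call the endpoints of the requests and the locations of their customers *relevant*. We may assume that each optimal walk makes at most $n$ steps between relevant vertices, and thus that $L_j\le nR$. Put $\xi=\epsilon\eta R/(8n^3)$ and $\zeta=\epsilon\eta$.

In the graph case, delete the edges longer than $R$, keep the component of the relevant vertices, round the lengths up to multiples of $\xi$, and embed the result. In the doubling case, embed a maximal set of relevant vertices with pairwise distances above $\xi$. Then attach every other relevant vertex to a nearest one of them by an edge of length $\xi$. In both cases, round the edge lengths of the resulting graph $H$ up to multiples of $\xi/|V(H)|$.

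The graph $H$ has treewidth $(\log n/\eta)^{O(1)}$. For relevant vertices, $d_H\ge d$ and $\mathbb E\,d_H\le(1+\epsilon\eta)d+8n\xi$. So the $j$th optimal walk becomes longer in $H$ by at most $\epsilon(\eta L_j+\eta R/n)$ in expectation. By Markov's inequality, it satisfies (1) with probability at least $1-\epsilon$. The expected optimum in $H$ under the bounds (1) is thus at least $(1-\epsilon)\mathrm{OPT}$.

We compute this optimum exactly. A walk is a connected multiset of edges with prescribed degree parities, and no edge is needed more than twice. Take a tree decomposition of $H$ and add all endpoints to every bag. For each request, the standard dynamic program records the bag vertices used, their partition into components, their parities, and the length so far. The length takes $(n/\eta)^{O(1)}$ values. A customer is counted when his vertex leaves the bags. The table has the claimed size, and the walks found are no longer in $d$ than in $H$. ∎

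## 4. PROBLEM DEADLINE

In this section, we reduce Deadline to MultiPath. Subsection 4.1 fixes a hierarchy of clusters. Subsections 4.2–4.4 describe a well-structured, nearly optimal solution, and Subsection 4.5 gives a dynamic program that competes with it.

We add $1/2$ to every deadline. Since arrival times of routes are integers, this does not change the problem.

### 4.1. A Hierarchy of Clusters

We need the following result, in which $Y$ is the set of fully padded points of the random partition tree of [16].

**Lemma 1** (Mendel and Naor [16])**.** *There is a constant $c$ with the following property. Given a metric $d$ on at most $n$ points and $\lambda\ge c$, one can sample in polynomial time a subset $Y$ and an ultrametric $\rho$ on $Y$ with $d\le\rho\le\lambda d$, so that each point belongs to $Y$ with probability at least $n^{-c/\lambda}$.*

Apply the lemma to $V\setminus\{0\}$ with $\lambda=\lceil cg\ln n\rceil$. Every vertex is kept with probability at least $1-\epsilon$. Let $\mathrm{OPT}_Y$ be the optimum over routes that visit only vertices of $Y$. Skipping vertices delays nobody, so

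$$\mathbb E\,\mathrm{OPT}_Y\ge(1-\epsilon)\mathrm{OPT}. \tag{2}$$

From now on $Y$ is fixed. The set $Y$ is a *cluster*. If a cluster $C$ has at least two vertices, let $\Delta_C$ be its diameter under $\rho$. Its *children* are the equivalence classes of the relation $\rho(u,v)<\Delta_C$ on $C$, and they are clusters too. For every child $C'$ of $C$,

$$d(u,v)\le\Delta_C\quad(u,v\in C),\qquad d(u,v)\ge\Delta_C/\lambda\quad(u\in C',\ v\in Y\setminus C'). \tag{3}$$

We use the parameters

$$k=\lceil\log_{1+\epsilon}n\rceil+1,\qquad K=2k,\qquad F=300k\lambda,\qquad \Gamma=kF^g,$$

$$Q=3K\lambda(1+F\Gamma),\qquad m=Q+21\Gamma\lceil\log_2(20n)\rceil,\qquad \eta=1/(200\Gamma).$$

All of them, and $1/\eta$, are at most $(\log n)^{O(1/\epsilon)}$.

### 4.2. Creating Spare Time

The *excess* of the piece $[a,a']$ of a route is $t_{a'}-t_a-d(v_a,v_{a'})$. Skipping its interior vertices saves exactly this much time. By the triangle inequality, the excess does not increase when we pass to a subinterval or skip some vertices.

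Let $E_r(i)$ be the least total excess of a division of $[0,i]$ into at most $r$ consecutive pieces, where neighboring pieces share an endpoint. Then $E_r(i)$ is nondecreasing in $i$, and $t_i-E_r(i)$ is a sum of at most $r$ distances.

**Lemma 2.** *There are a route $P=(v_0,\dots,v_q)$ with $v_1,\dots,v_q\in Y$, a set $A$ of at least $(1-2\epsilon)\mathrm{OPT}_Y$ customers on $P$, and a partition of $\{1,\dots,q\}$ into consecutive intervals, called eras, with the following properties. Era $b$ has a last index $i_b$ (with $i_0=0$) and a number $\sigma_b$. The numbers $\sigma_1<\sigma_2<\cdots$ are powers of $F$ between $F^{-g}$ and $nd_{\max}+1$, and:*

a. *if $i$ lies in era $b$, every customer of $A$ at $v_i$ has deadline at least $t_i+\sigma_b$;*

b. *$E_K(i_b)\le\Gamma\sigma_b$;*

c. *$E_K(i_{b-1})\le k\sigma_b/F$.*

**Proof.** Take an optimal route on $Y$ that serves a customer at each vertex other than the root. For a set $J$ of indices, let $w(J)$ be the number of customers served at these indices. We delete vertices in two steps. Until the last paragraph, indices and excesses refer to this optimal route.

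The first step works backwards in rounds. A round starts at an index $z\ge1$, initially the last one. Put $z_0=z$. As long as $z_j>0$, let $z_{j+1}$ be the smallest index $a<z_j$ such that

$$w(\{a+1,\dots,z_j-1\})\le\epsilon\,w([z_j,z]).$$

If $z_{j+1}>0$, minimality gives $w([z_{j+1},z])>(1+\epsilon)\,w([z_j,z])$. As $w(\{z\})\ge1$, we obtain a division of $[0,z]$ into at most $k$ pieces.

Choose a piece $[z_{j+1},z_j]$ of largest excess and delete its interior. This saves time at least $E_k(z)/k$ at every index of $[z_j,z]$, and it loses at most $\epsilon\,w([z_j,z])$ customers. If $z_{j+1}>0$, start the next round at $z_{j+1}$.

The intervals $[z_j,z]$ of different rounds are disjoint, so at most $\epsilon\,\mathrm{OPT}_Y$ customers are lost. Let $s_i$ be the total time saved at a remaining index $i$. Then $s_i$ is nondecreasing, and

$$E_k(i)\le ks_i. \tag{4}$$

In the second step, give each remaining index $i\ge1$ the *level* $\lfloor\log_F(s_i+1/2)\rfloor\ge-1$. Some residue class of levels modulo $g$ holds at most $\epsilon\,\mathrm{OPT}_Y$ of the served customers. Delete the vertices with levels in this class. For each $h$ in the class, the indices with levels strictly between $h$ and $h+g$, if there are any, form an era with $\sigma=F^{h+1}$. In this era we have $\sigma\le s_i+1/2<F^g\sigma$. In all earlier eras we have $s_i<\sigma/F$.

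Let $P$ be the resulting route, and let $A$ consist of the served customers that were not lost. Property (a) holds because deadlines were raised by $1/2$. Now consider a division of a prefix of the optimal route into at most $k$ pieces. The surviving vertices of each piece form a piece of $P$ with no larger excess. Consecutive such pieces share an endpoint or are joined by a single edge, which has excess zero. Hence, at every surviving vertex, $E_K$ for $P$ is at most $E_k$ for the optimal route. Properties (b) and (c) follow from (4). ∎

From now on, indices, times and excesses refer to $P$. Notice that $\sum_{b'\le b}\sigma_{b'}\le2\sigma_b$.

### 4.3. Crowded Clusters

Let $C$ be a cluster with at least two vertices. We *mark* parts of the edges of $P$ for $C$. An edge $v_{i-1}v_i$ with both ends in $C$ is marked entirely. If $i\ge2$, $v_i\in C$ and $v_{i-1}\notin C$, we mark the last $\Delta_C/\lambda$ units of the edge; by (3), it is long enough. Let $\mu_b(C)$ be the total length marked for $C$ up to index $i_b$.

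**Lemma 3.** *For every family $\mathcal C$ of pairwise disjoint clusters with at least two vertices each, and every $b\ge0$,*

$$\sum_{C\in\mathcal C}\mu_b(C)\le E_K(i_b)+3K\sum_{C\in\mathcal C}\Delta_C.$$

**Proof.** Each edge is marked for at most one cluster of $\mathcal C$. Consider a piece $[a,a']$ of a division attaining $E_K(i_b)$. Define $f(t_i)=d(v_a,v_i)$ for $a\le i\le a'$, and interpolate linearly between these times. The function $f$ is 1-Lipschitz and goes from $0$ to $d(v_a,v_{a'})$.

At the times marked for $C$, the values of $f$ lie in an interval of length $\Delta_C+2\Delta_C/\lambda\le3\Delta_C$. Every value between $0$ and $d(v_a,v_{a'})$ outside these intervals is attained at an unmarked time. So the unmarked time is at least $d(v_a,v_{a'})-3\sum_C\Delta_C$. The marked time in the piece is therefore at most its excess plus $3\sum_C\Delta_C$. Summing over the pieces proves the lemma. ∎

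An index $i\ge1$ is an *entry* of $C$ if $v_i$ lies in a child of $C$ that does not contain $v_{i-1}$. The cluster is *crowded* in era $b$ if it has more than $Q$ entries up to $i_b$. Singletons have no entries.

Let $\beta(C)$ be the first era in which $C$ or one of its ancestors is crowded, and $\infty$ if there is none. Let $\beta^+(C)$ be the value of $\beta$ at the parent of $C$, with $\beta^+(Y)=\infty$. We call $C$ *critical* if $\beta(C)<\beta^+(C)$.

Let $\mathcal C_b$ be the family of critical clusters with $\beta(C)=b$. Its members are pairwise disjoint, and each is crowded in era $b$. By (3), every entry $i\ge2$ contributes at least $\Delta_C/\lambda$ to the marked length. So $\mu_b(C)\ge Q\Delta_C/\lambda$ for $C\in\mathcal C_b$. Lemmas 2(b) and 3 give $(Q/\lambda-3K)\sum_{C\in\mathcal C_b}\Delta_C\le\Gamma\sigma_b$, that is,

$$3K\sum_{C\in\mathcal C_b}\Delta_C\le\sigma_b/F. \tag{5}$$

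Thus a cluster becomes critical only when the spare time far exceeds its diameter.

For every cluster $C$, define

$$I(C)=\{i\ge1:\ v_i\in C\text{ and the era of }i\text{ is less than }\beta^+(C)\}.$$

The *share* of $C$ consists of the indices of $I(C)$ whose era is at least $\beta(C)$. A *run* of a set of indices is a maximal interval contained in it. The definitions give the following facts.

1. If $|C|\ge2$, then $I(C)$ is the disjoint union of the share of $C$ and the sets $I(C')$ of its children.
2. These sets $I(C')$ have at most $Q$ runs in total, because each run starts at an entry of $C$ before era $\beta(C)$. Also, $I(Y)$ has at most one run. Hence every $I(C)$, and every share, has at most $Q$ runs.
3. Only critical clusters have a nonempty share. The first index of that share lies in era $\beta(C)$, since $C$ has an entry in that era.

We cut each run of each share into *legs*, from left to right. A leg that starts at an index $a$ in era $b$ extends to the last index $a'$ of the run with $t_{a'}-t_a\le\sigma_b/10$.

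The *walk* of a leg is the corresponding part of $P$, with one exception. For the first leg of a critical cluster $C$, this part is preceded by a closed *detour*. The detour starts at the first vertex of the leg and visits, in the order of $P$, all vertices of $C$ that $P$ visits before era $\beta(C)$.

**Lemma 4.** *Every critical cluster has at most $m$ legs. The detours of the clusters in $\mathcal C_b$ have total length at most $\sigma_b/100$.*

**Proof.** Let $C$ be critical. At most $Q$ of its legs end a run. Consider any other leg, starting in era $b\ge\beta(C)$. Together with the next edge of $P$, it is longer than $\sigma_b/10$. A run has length at most $n\Delta_C$, so (5) gives $\Delta_C\le\sigma_b<10n\Delta_C$. At most $\lceil\log_2(20n)\rceil$ eras satisfy this condition.

For one such era, the extended legs are edge-disjoint and have all their vertices in $C$. All but the last of them end by index $i_b$. By Lemma 3 and (5), $\mu_b(C)\le2\Gamma\sigma_b$. So there are at most $1+20\Gamma$ of them, which proves the first statement.

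Now let $C\in\mathcal C_b$, and suppose that its vertices form $r$ runs up to index $i_{b-1}$. The detour follows these runs and makes at most $r+1$ jumps, each of length at most $\Delta_C$. At least $r-1$ of the runs are preceded by a marked part of length $\Delta_C/\lambda$. Hence the detour has length at most $\lambda\mu_{b-1}(C)+2\Delta_C$. By Lemma 3, Lemma 2(c) and (5), the sum over $\mathcal C_b$ is at most

$$\lambda\,(k\sigma_b/F+\sigma_b/F)+\sigma_b/F\le3k\lambda\sigma_b/F=\sigma_b/100.$$

∎

### 4.4. A Timetable

An *item* is a leg, or a single index that lies in no share. By fact 1, the items partition $\{1,\dots,q\}$ into intervals, and every $I(C)$ is a union of items. The era of an item is the era of its first index.

We give the items, in order, starting times $\tau_J$ and finishing times $\tau'_J$. Let $J=[a,a']$ have era $b$, and put $\delta_b=\sigma_b/(100n)$. To obtain $\tau_J$, add $d(v_{a-1},v_a)$ to the previous finishing time (initially $0$), and round up to a multiple of $\delta_b$. If $J$ is not a leg, put $\tau'_J=\tau_J$. If $J$ is a leg of $C$ and its walk has length $L_J$, obtain $\tau'_J$ by rounding

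$$\tau_J+(1+\eta)L_J+\eta\Delta_C/n \tag{6}$$

up to a multiple of $\delta_b$.

These times will belong to a small set $\mathcal T$ that does not depend on $P$. For every sum $y$ of at most $K$ distances, and every power $\sigma$ of $F$ between $F^{-g}$ and $nd_{\max}+1$, the set $\mathcal T$ contains the multiples of $\sigma/(100n)$ in $[y,\,y+(\Gamma+1)\sigma]$. Thus $|\mathcal T|\le n^{O(K)}\,\Gamma\,N^{O(1)}$.

**Lemma 5.** *Every item $J=[a,a']$ of era $b$ satisfies*

$$t_a\le\tau_J\le\tau'_J\le t_a+\sigma_b.$$

*Moreover, $\tau_J,\tau'_J\in\mathcal T$.*

**Proof.** Only the last inequality needs an argument. The delay $\tau'_J-t_{a'}$ is caused by the items up to $J$, all of which have era at most $b$. It has four parts.

- The detours contribute at most $2\sigma_b/100$, by Lemma 4.
- The roundings contribute at most $2n\delta_b=2\sigma_b/100$.
- The terms $\eta\Delta_C/n$ contribute at most $\eta\sigma_b\le\sigma_b/100$, by (5).
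- The terms $\eta L$ contribute at most $\sigma_b/100$, as we show next.

The legs before $J$ end by index $i_b$ and lie in clusters of $\mathcal C_1\cup\dots\cup\mathcal C_b$. Apply Lemma 3 to the maximal clusters of this family. By (5), these legs have total length at most $\Gamma\sigma_b+2\sigma_b/F$. Adding $J$ itself and the detours gives at most $2\Gamma\sigma_b$, and $2\eta\Gamma=1/100$.

Since $t_{a'}\le t_a+\sigma_b/10$, we get $\tau'_J\le t_a+\sigma_b$. Finally, $t_a-E_K(a)$ is a sum of at most $K$ distances, and $E_K(a)\le\Gamma\sigma_b$. Hence both times lie in $\mathcal T$. ∎

### 4.5. A Dynamic Programming Algorithm for Deadline

A *slot in $C$* is a tuple $(u,\tau,u',\tau')$ with $u,u'\in C$, $\tau,\tau'\in\mathcal T$ and $\tau+d(u,u')\le\tau'$. It stands for a walk that leaves $u$ at time $\tau$ and is at $u'$ at time $\tau'$, with waiting allowed.

A sequence of slots *fits* into a slot $(u,\tau,u',\tau')$ if a salesman leaving $u$ at time $\tau$ can reach the start of each in time, follow it to its end, and reach $u'$ by time $\tau'$. A list of slots fits into a list $\mathcal S$ if it can be split into such sequences, possibly empty, one for each slot of $\mathcal S$.

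Let $X(C,\theta)$ be the set of customers located in $C$ whose deadline is less than $\theta$. Only $n+1$ values of $\theta$ need to be distinguished, namely the deadlines and $\infty$.

A *state* is a triple $(C,\theta,\mathcal S)$, where $\mathcal S$ is a list of at most $Q$ slots in $C$. For each state we store one walk per slot and a value $W[C,\theta,\mathcal S]$. The stored walks reach at least that many customers of $X(C,\theta)$ on time.

**Algorithm Cluster-DP**

1. (Initialization) If $C$ is a single vertex, wait there during every slot. The value is the number of customers of $X(C,\theta)$ reached on time.

2. (Recursion) Process the other clusters from the bottom up. For a state $(C,\theta,\mathcal S)$, try every choice of

   - a threshold $\theta'\le\theta$,
   - a list $\mathcal S_0$ of at most $m$ slots in $C$, and
   - lists $\mathcal S_{C'}$ of slots in the children $C'$, with at most $Q$ slots in total,

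   such that all these slots together fit into $\mathcal S$. For each choice:

   (a) Turn each slot $(u,\tau,u',\tau')$ of $\mathcal S_0$ into a request from $u$ to $u'$ with length bound $(\tau'-\tau-\eta\Delta_C/n)/(1+\eta)$. Discard the choice if this bound is less than $d(u,u')$. The customers of the request are those of $X(C,\theta)\setminus X(C,\theta')$ with deadline at least $\tau'$.

   (b) Run the relaxed approximation for MultiPath with $R=\Delta_C$ and tolerance $\eta$. Add the number of customers it covers to $\sum_{C'}W[C',\theta',\mathcal S_{C'}]$.

   Store the largest total, together with the concatenated walks.

3. (Output) Take the best state $(Y,\infty,\mathcal S)$ in which $\mathcal S$ is a single slot $(u,\tau,u',\tau')$ with $\tau\ge d(0,u)$. Start its walk from the root, and remove waiting and repeated visits.

**Theorem 3.** *Suppose that, on some class of metrics, MultiPath has a relaxed $\alpha$-approximation with running time $N^{(m\log n/\eta)^{O(1)}}$. Then, on this class, Cluster-DP serves at least $(1-3\epsilon)\alpha\,\mathrm{OPT}$ customers on time in expectation, and runs in time $N^{(\log n)^{O(1/\epsilon)}}$.*

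**Proof.** There are $(n|\mathcal T|)^{O(m)}$ states and choices, which gives the running time.

By (1), every walk returned in step 2(b) has length at most $\tau'-\tau$. So it respects its slot and is on time for all the customers it covers. The customers counted by the MultiPath algorithm and by the different children belong to disjoint sets. Hence the stored values are achieved by the stored walks.

For the lower bound, we describe one state per cluster. If $A$ is empty there is nothing to prove, so assume that it is not. An interval of indices formed by consecutive items defines a slot: take its first vertex and starting time, and its last vertex and finishing time. Let $\mathcal S_C$ be the slots of the runs of $I(C)$.

Put $\theta_Y=\infty$, and define the other thresholds from the top down. If $C$ is not critical, put $\theta'_C=\theta_C$. If $C$ is critical and $j$ is the first index of its share, put

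$$\theta'_C=\min\{\theta_C,\ t_j+\sigma_{\beta(C)}\}.$$

Every child $C'$ receives $\theta_{C'}=\theta'_C$.

**Claim 1.** *Every customer of $A\cap X(C,\theta_C)$ is located at an index of $I(C)$.*

This is clear for $Y$. Suppose it holds for $C$. By Lemma 2(a) and fact 3, a customer of $A$ in the share of $C$ has deadline at least $t_j+\sigma_{\beta(C)}\ge\theta'_C$. So the customers of $A\cap X(C,\theta'_C)$ lie outside the share, and fact 1 gives the claim for the children.

**Claim 2.** $\mathbb E\,W[C,\theta_C,\mathcal S_C]\ge\alpha\,|A\cap X(C,\theta_C)|$.

We argue from the bottom up. For a singleton, the claim follows from Claim 1, Lemma 2(a) and Lemma 5.

Otherwise, consider the choice formed by $\theta'_C$, the slots of the legs of $C$, and the lists $\mathcal S_{C'}$. Fact 2 and Lemma 4 bound the sizes of these lists. By fact 1 and the construction of the timetable, they fit into $\mathcal S_C$. By (6), the walk of every leg satisfies the length bound of its request.

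These walks cover every customer $x\in A$ in $X(C,\theta_C)\setminus X(C,\theta'_C)$. Indeed, if such a customer exists, then $C$ is critical and $\theta'_C=t_j+\sigma_{\beta(C)}$. By Claim 1, there are two cases.

CASE 1: $x$ lies on a leg $[a,a']$ of $C$, of era $b$. By Lemma 2(a), his deadline is at least $t_a+\sigma_b$. By Lemma 5, this is at least the finishing time of the leg. So $x$ belongs to its request.

CASE 2: $x$ lies at an index before era $\beta(C)$. Then he lies on the detour of the first leg. His deadline is at least $t_j+\sigma_{\beta(C)}$, so by Lemma 5 he belongs to the request of that leg.

Hence the MultiPath algorithm covers, in expectation, at least $\alpha$ times the number of these customers. The induction hypothesis accounts for $A\cap X(C,\theta'_C)$, and Claim 2 follows.

For $C=Y$, the list $\mathcal S_Y$ is a single slot that is admissible in step 3. So the expected output is at least $\alpha|A|\ge(1-2\epsilon)\alpha\,\mathrm{OPT}_Y$. Averaging over $Y$ and using (2) completes the proof. ∎

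## 5. PROBLEM DECAYE

### 5.1. Complexity

The FPTAS of [9] does not extend to decaying profits, unless $P=NP$. Take $p_v(t)=\max\{0,\,n^2d_{\max}-t\}$ for all $v\ne0$. A most profitable route then visits every vertex and minimizes the sum of the arrival times. This problem is strongly NP-hard on trees [18], and an FPTAS would solve it exactly.

On arbitrary metrics, the problem is APX-hard even for constant profits and a bound on the cost [3]. So some restriction on the metric is needed for an approximation scheme.

### 5.2. An Approximation Scheme for DecayE

**Theorem 4.** *Let $\epsilon>0$ be fixed. For integer symmetric metrics and nonincreasing profit functions, a randomized algorithm with running time $N^{(\log n)^{O(1/\epsilon)}}$ finds an $\alpha$-cover of the efficient set with probability at least $1-2^{-N}$, where:*

a. *$\alpha=1-\epsilon$ on graphs excluding a fixed minor, and on metrics of fixed doubling dimension;*

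b. *$\alpha=1-e^{-1/2}-\epsilon$ on arbitrary metrics.*

**Proof.** First fix an integer bound $B\ge0$ on the cost, and let $\mathrm{OPT}(B)$ be the largest profit within this bound. Redefine $p_v(t)=0$ whenever $t+d(v,0)>B$. This does not change the profit of any route of cost at most $B$. Conversely, once the unprofitable visits are removed, every route has cost at most $B$.

Let $p^\star=\max_vp_v(d(0,v))$. Then $p^\star\le\mathrm{OPT}(B)$, and we may assume $p^\star>0$. Put $\pi_0=\epsilon p^\star/n$. For each vertex $v\ne0$ and each integer $j\ge1$ with $j\pi_0\le p_v(d(0,v))$, place one customer at $v$. His deadline is the last time $t\le nd_{\max}$ with $p_v(t)\ge j\pi_0$, which we find by binary search.

There are at most $n^2/\epsilon$ customers. A route that serves $x$ of them on time has profit between $x\pi_0$ and $x\pi_0+\epsilon p^\star$. Combining Theorem 3 with Theorem 2 or Theorem 1, we thus obtain a route of cost at most $B$ and expected profit at least $(\alpha_0-O(\epsilon))\mathrm{OPT}(B)$. Here $\alpha_0=1$ in case (a), and $\alpha_0=1-e^{-1/2}$ in case (b).

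The profit never exceeds $\mathrm{OPT}(B)$. So, with probability at least $\epsilon$, it falls short of its expectation by at most $\epsilon\,\mathrm{OPT}(B)$. By polynomially many repetitions we may therefore assume, with the stated probability, that each of the calls below returns profit at least $\alpha'\,\mathrm{OPT}(B)$, where $\alpha'=\alpha_0-O(\epsilon)$.

For every power $\pi$ of $1+\epsilon$ between $1$ and $\sum_vp_v(0)$, we run a binary search on $B\in\{0,\dots,nd_{\max}\}$. A value $B$ is accepted if the returned profit is at least $\alpha'\pi$. Every $B$ with $\mathrm{OPT}(B)\ge\pi$ is accepted. Hence, if a route of profit at least $\pi$ exists, the search ends with a route of profit at least $\alpha'\pi$ that costs no more than the cheapest such route.

These routes, together with the trivial one, form an $\alpha'/(1+\epsilon)$-cover. Dividing $\epsilon$ by a suitable constant gives the theorem. ∎

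## 6. AN EXTENSION TO KALMANSON METRICS

A metric on ordered vertices is a *Kalmanson metric* if

$$\max\{d(i,j)+d(h,l),\ d(i,l)+d(j,h)\}\le d(i,h)+d(j,l)\qquad\text{for all } i<j<h<l.$$

With deadlines, the master tour of such a metric no longer gives the order of the visits. We use a planar representation instead, known from the theory of split networks [12].

**Theorem 5.** *Theorem 4(a) also holds for integer Kalmanson metrics.*

**Proof.** Place the vertices on a circle in their order. By [7, 8], the metric is a nonnegative combination of the cut metrics given by arcs of the circle. The coefficients are multiples of $1/2$ and can be computed in polynomial time.

For each cut with a positive coefficient, draw a chord that separates its two sides, with all chords in general position. Form a graph on the regions of the disk. Two regions are adjacent if they share a segment of a chord, and the length of the edge is the coefficient of that chord. This graph is planar and has $O(n^4)$ vertices.

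A path between the regions of $u$ and $v$ must cross every chord that separates $u$ from $v$. A straight segment between generic points of these regions crosses each such chord once, and no other chord. So the distance between the two regions is $d(u,v)$. Give all other regions profit zero, double the unit of time, and apply Theorem 4(a). Skipping the additional vertices in the resulting routes increases no cost and decreases no profit. ∎

## 7. CONCLUSIONS

We have shown that, in quasi-polynomial time and in any symmetric metric, exact deadlines can be reduced to a small number of paths with approximate lengths. This gives approximation schemes for arbitrary nonincreasing profits on trees and on much larger classes of networks, however many bits the distances have. Table 1 compares our results with the earlier ones discussed in Section 1.

**TABLE 1.** Fraction of the optimal profit obtained with exact deadlines, for fixed $\epsilon$.

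| Metric | Earlier work | This article, time $N^{(\log n)^{O(1/\epsilon)}}$ |
|---|---|---|
| Tree, fixed treewidth, fixed doubling dimension | $1-\epsilon$ in time $n^{(\log d_{\max})^{O(1)}}$ [17] | $1-\epsilon$ |
| Kalmanson, planar, fixed excluded minor | as for arbitrary metrics | $1-\epsilon$ |
| Arbitrary | $1/(7.63+\epsilon)$ in time $n^{O(\log(nd_{\max}))}$ [14] | $1-e^{-1/2}-\epsilon$ |

Our algorithms do not run in polynomial time. Whether the deadline TSP has a polynomial time approximation scheme on trees, or a polynomial time constant ratio on arbitrary metrics, is not settled here. By Theorem 4, however, an NP-hardness proof against either would place NP in randomized quasi-polynomial time.
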